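# Robust PCA with compressed data, one block at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ha and Barber bounded the error of a convex program that recovers a sparse matrix and a compressed low-rank matrix from noisy compressed data. Their theorem assumes sparsity in every row, a restricted eigenvalue property for the compression matrix, and tuning parameters that are large relative to the noise and the spikiness of the low-rank part. We give a short, self-contained proof under the same assumptions. The proof never uses joint optimality: a Lasso estimate controls each row of the sparse part, and a single subgradient then controls the low-rank part. It also improves the constants and gives a row-wise bound with no rank term.

## 1 Introduction

In robust principal component analysis, an $n\times d$ data matrix is modeled as a low-rank matrix $L^\star$ plus a sparse matrix $S^\star$ of outliers. Ha and Barber [5] studied the case where the data are seen only after multiplication by a compression matrix $C\in\mathbb R^{d\times m}$. Their main result [5, Theorem 1] is a deterministic error bound for a convex program that estimates $S^\star$ and $P^\star=L^\star C$. They obtain their results on random compression, missing data and multivariate regression by checking its hypotheses.

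The original proof has four stages:

1. It splits the errors along the support of $S^\star$ and the tangent space at $P^\star$, and invokes decomposability of both penalties.
2. It derives a joint inequality for the two errors and bounds the cross term between them.
3. It makes a second optimality argument, row by row, to show that the restricted eigenvalue property applies.
4. It returns to the joint inequality and solves it for the two errors together.

We observe that the third stage, run with first-order optimality, already bounds the sparse error outright. The joint inequality can therefore be dropped, along with its cross term and the splitting of the low-rank error. What remains is a matrix denoising problem with a perturbation of known Frobenius norm, and one explicit block matrix handles it. The only matrix facts we need are the singular value decomposition and the duality of the spectral and nuclear norms.

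### 1.1 Related work

The only earlier proof of the theorem that we know is the one in the supplement to [5]. From it we take the idea of freezing the low-rank estimate and treating each row as a Lasso problem whose noise is controlled by the constraint. Our estimate for that problem is a variant of the standard restricted eigenvalue argument of Bickel, Ritov and Tsybakov [2]. First-order optimality is a familiar tool for penalized least squares; see Koltchinskii, Lounici and Tsybakov [6].

The closest precedent for treating the components in sequence is Agarwal, Negahban and Wainwright [1, Section 3.5]. For uncompressed data, they show that two steps of block coordinate descent attain the rate of their joint program. Here we use that order of argument to analyze the joint minimizer itself, with compression.

The low-rank step uses the principle that a denoising error is at most the distance from the noise to the scaled subdifferential at the truth (Oymak and Hassibi [7, Lemma 4.2]). Choosing a subgradient that copies a block of the noise is a standard device in Gaussian width and distance calculations [3, 4]. We prove the forms of these facts that we use.

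## 2 Problem and method

We observe
$$Y=P^\star+S^\star C+Z\in\mathbb R^{n\times m},\qquad P^\star=L^\star C, \tag{1}$$
where $L^\star,S^\star\in\mathbb R^{n\times d}$ are unknown, $C\in\mathbb R^{d\times m}$ is known, and $Z$ is an arbitrary error matrix. For parameters $\alpha,\nu\ge0$ and $\lambda>0$, set
$$F(P,S)=\tfrac12\|Y-P-SC\|_F^2+\nu\|P\|_*+\lambda\|S\|_1 .$$
The estimator of [5] is
$$(\widehat P,\widehat S)\in\arg\min\left\{F(P,S):\ P\in\mathbb R^{n\times m},\ S\in\mathbb R^{n\times d},\ \|PC^\top\|_\infty\le\alpha\right\}. \tag{2}$$

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The inner product is $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. We write $M_{i*}$ for row $i$ of $M$, viewed as a column vector.

## 3 Theoretical results

We use the same condition on the compression matrix as [5].

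**Definition 1.** For $c_1,c_2\ge0$, the matrix $C^\top$ satisfies the restricted eigenvalue property $\mathrm{RE}_{m,d}(c_1,c_2)$ if
$$\|C^\top v\|_2\ge c_1\|v\|_2-c_2\sqrt{\frac{\log d}{m}}\,\|v\|_1\qquad\text{for all }v\in\mathbb R^d. \tag{3}$$

**Theorem 1.** *In model (1), suppose that $\operatorname{rank}(L^\star)\le r$ and that each row of $S^\star$ has at most $s$ nonzero entries. Let $C^\top$ satisfy $\mathrm{RE}_{m,d}(c_1,c_2)$ with*
$$c_0:=c_1-c_2\sqrt{\frac{16s\log d}{m}}>0 .$$
*Suppose that $\lambda>0$ and*
$$\alpha\ge\|L^\star CC^\top\|_\infty,\qquad \nu\ge2\|Z\|,\qquad \lambda\ge2\|ZC^\top\|_\infty+4\alpha. \tag{4}$$
*Then every solution of (2) satisfies*
$$\|\widehat P-P^\star\|_F^2+c_0^2\|\widehat S-S^\star\|_F^2\le\tfrac{25}{2}\,r\nu^2+9c_1^{-2}sn\lambda^2 \tag{5}$$
*and*
$$\max_i\|\widehat S_{i*}-S^\star_{i*}\|_2\le\frac{2\lambda\sqrt s}{c_0c_1}. \tag{6}$$

**Remark 1.** Theorem 1 of [5] is (5) with right-hand side $18r\nu^2+9c_0^{-2}sn\lambda^2$. Since $c_0\le c_1$, it follows at full strength. The row-wise bound (6), which involves neither $r$ nor $\nu$, is an intermediate step of our proof.

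**Remark 2.** The condition $\lambda>0$ is also used in the proof in [5], and no valid case is lost by it. If $\lambda=0$ and $\operatorname{rank}(C)<d$, then any $N$ with $NC=0$ can be added to $\widehat S$, so no error bound holds. If $\lambda=0$ and $\operatorname{rank}(C)=d$, then (8) below gives $\widehat S=S^\star$ directly, and the rest of the proof is unchanged.

Because the proof uses only optimality in each block, it also covers a two-step estimator of the kind considered in [1]: a Lasso on each row, followed by singular value soft-thresholding of the residual.

**Proposition 1.** *Under the assumptions of Theorem 1, the bounds (5) and (6) also hold for*
$$\widehat S\in\arg\min_{S\in\mathbb R^{n\times d}}F(0,S),\qquad \widehat P=\arg\min_{P\in\mathbb R^{n\times m}}F(P,\widehat S).$$

## 4 Proofs

### 4.1 Proof of Theorem 1

Write $\Delta^P=\widehat P-P^\star$, $\Delta^S=\widehat S-S^\star$ and $\kappa=c_2\sqrt{\log(d)/m}$, so that $c_0=c_1-4\kappa\sqrt s$.

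**Background.** Let $A$ be a linear map between Euclidean spaces and let $f$ be convex. If $\hat x$ minimizes $\frac12\|y-Ax\|_2^2+f(x)$ over a convex set containing $x^\star$, then $\delta=\hat x-x^\star$ satisfies
$$\|A\delta\|_2^2\le\langle y-Ax^\star,A\delta\rangle+f(x^\star)-f(\hat x). \tag{7}$$
Indeed, comparing $\hat x$ with $\hat x-t\delta$ for $0<t\le1$ and using convexity gives
$$0\le t\langle y-A\hat x,A\delta\rangle+\tfrac{t^2}{2}\|A\delta\|_2^2+t\big(f(x^\star)-f(\hat x)\big).$$
Divide by $t$, let $t\to0$, and substitute $\hat x=x^\star+\delta$.

**Sparse component.** Fix a row $i$ and put $v=\Delta^S_{i*}$. The vector $\widehat S_{i*}$ minimizes $\frac12\|(Y-\widehat P)_{i*}-C^\top x\|_2^2+\lambda\|x\|_1$. The residual of this problem at $x^\star=S^\star_{i*}$ is $e=(Z+P^\star-\widehat P)_{i*}$. By (4) and the constraint in (2),
$$\langle e,C^\top v\rangle\le\|Ce\|_\infty\|v\|_1\le\big(\|ZC^\top\|_\infty+2\alpha\big)\|v\|_1\le\tfrac\lambda2\|v\|_1 .$$
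If $J$ is the support of $x^\star$, then
$$\|x^\star\|_1-\|x^\star+v\|_1\le\|v_J\|_1-\|v_{J^c}\|_1\le2\sqrt s\,\|v\|_2-\|v\|_1.$$
Hence (7) gives
$$\|C^\top v\|_2^2\le\frac\lambda2\big(4\sqrt s\,\|v\|_2-\|v\|_1\big)\le\frac{2\lambda\sqrt s}{c_1}\big(c_1\|v\|_2-\kappa\|v\|_1\big)\le\frac{2\lambda\sqrt s}{c_1}\|C^\top v\|_2, \tag{8}$$
where the second inequality uses $4\kappa\sqrt s\le c_1$ and the third is (3). The first inequality also forces $\|v\|_1\le4\sqrt s\,\|v\|_2$, so (3) gives $c_0\|v\|_2\le\|C^\top v\|_2$. Thus, for every $i$,
$$c_0\|\Delta^S_{i*}\|_2\le\|C^\top\Delta^S_{i*}\|_2\le\frac{2\lambda\sqrt s}{c_1}. \tag{9}$$
This proves (6).

**Low-rank component.** Let $k=\operatorname{rank}(P^\star)\le r$. In full orthonormal bases of left and right singular vectors of $P^\star$, write
$$P^\star=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad Z=\begin{pmatrix}Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{pmatrix},\qquad\text{and define}\qquad W=\begin{pmatrix}\nu I_k&0\\0&Z_{22}\end{pmatrix},$$
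where $\Sigma$ is a positive diagonal $k\times k$ matrix. Then $\langle W,P^\star\rangle=\nu\|P^\star\|_*$. Also $\langle W,\widehat P\rangle\le\nu\|\widehat P\|_*$, because $\|W\|\le\nu$.

The matrix $\widehat P$ minimizes $F(\cdot,\widehat S)$ over a convex set, which contains $P^\star$ by (4). So (7), with $A$ the identity and $y=Y-\widehat SC$, gives
$$\|\Delta^P\|_F^2\le\langle Z-\Delta^SC,\Delta^P\rangle+\nu\|P^\star\|_*-\nu\|\widehat P\|_*\le\langle Z-W-\Delta^SC,\Delta^P\rangle .$$
Therefore
$$\|\Delta^P\|_F\le\|Z-W\|_F+\|\Delta^SC\|_F. \tag{10}$$
In the chosen bases, each of the first $k$ rows of $Z-W$ has length at most $\|Z\|+\nu\le3\nu/2$. All other nonzero entries lie in $Z_{21}$, whose $k$ columns each have length at most $\|Z\|\le\nu/2$. Hence
$$\|Z-W\|_F^2\le\left(\tfrac94+\tfrac14\right)k\nu^2\le\tfrac52r\nu^2.$$

**Combining the bounds.** Put $a=\nu\sqrt{5r/2}$ and $b=2\lambda\sqrt{sn}/c_1$. Squaring (9) and summing over the rows gives $c_0\|\Delta^S\|_F\le\|\Delta^SC\|_F\le b$. Then (10) gives $\|\Delta^P\|_F\le a+b$. Since $2ab\le4a^2+b^2/4$,
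$$\|\Delta^P\|_F^2+c_0^2\|\Delta^S\|_F^2\le(a+b)^2+b^2\le5a^2+\tfrac94b^2=\tfrac{25}2r\nu^2+9c_1^{-2}sn\lambda^2 .$$
This is (5). $\qquad\blacksquare$

### 4.2 Proof of Proposition 1

The proof of (9) used only that $\widehat S$ minimizes $F(P,\cdot)$ for some $P$ with $\|PC^\top\|_\infty\le\alpha$, and $P=0$ qualifies. The proof of (10) used only that $\widehat P$ minimizes $F(\cdot,\widehat S)$ over some convex set containing $P^\star$, and $\mathbb R^{n\times m}$ qualifies. The remaining steps are the same. $\qquad\blacksquare$
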